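\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\textbf{A ceiling on the guaranteed moment decay rate of highly nonlinear hybrid stochastic differential delay equations under sampled intermittent feedback of linear growth}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how fast feedback can stabilize hybrid stochastic delay equations of polynomial growth that satisfy
$x^Tf+\frac{q-1}{2}|g|^2\le K'(|x|^2+|y|^2)-\alpha_1|x|^p+\alpha_2|y|^p$ with $p>2$ and $q>2p-2$. The delay is at most $\tau$ and has density constant $h^*$. Suppose $\alpha_1>h^*\alpha_2$ and put
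$\Lambda=\frac{q}{2\tau}\log\frac{\alpha_1}{h^*\alpha_2}$.
If the control width is at least $\tau$, a periodically intermittent linear feedback with large gain and fast sampling achieves any rate below $\Lambda$ in all moments of order $2$ to $q$. If $h^*\le(\alpha_1/\alpha_2)^{1-2/p}$, as is the case for constant delays, then $\Lambda$ is optimal over the class. Namely, for each $\varepsilon>0$ we construct a scalar time-dependent equation for which no feedback of linear growth and finite memory gives a rate above $\Lambda+\varepsilon$ in any moment, or stabilizes the moment of order $q+\varepsilon$. A finite ceiling is also proved for a family of autonomous cubic equations with constant delay under Lipschitz sampled feedback.
\end{abstract}

\noindent\textbf{MSC 2020:} 60H10, 93E15, 34K50.

\noindent\textbf{Key words:} hybrid stochastic differential delay equations; highly nonlinear; discrete time observations; intermittent control; optimal decay rate.

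\section{Introduction}

Hybrid stochastic differential delay equations (SDDEs) model systems that are subject to noise, memory and sudden changes of mode. Once such a system is known to be stabilizable, the next question is how quickly it can be made to decay. When every coordinate is actuated, one may expect that a larger gain and more frequent observations give any prescribed rate. We show that this fails for the moments of highly nonlinear equations.

Many sufficient conditions for stabilization are available. Feedback based on discrete time observations of hybrid stochastic equations goes back to \cite{Mao}. For highly nonlinear SDDEs, \cite{LM} uses delay feedback, and \cite{DM} allows non-differentiable delays and introduces the constant $h^*$ used below. Sampled states are treated in \cite{MFFM}, and sampled states and modes in \cite{LDM}. Bounded intermittent sampled controls for highly nonlinear hybrid systems are designed in \cite{XM}.

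The closest work is that of Lan, Meng and Wang \cite{LMW}, where a variable delay, periodically intermittent control and sampling of state and mode are present together. They obtain an explicit mean square rate $\mu$, which increases with the control width. For $2\le\bar q<q$ they deduce the $\bar q$-th moment rate $\frac{q-\bar q}{q-2}\mu$, which vanishes as $\bar q\uparrow q$.

These results do not say which rates are impossible. On the negative side, \cite{SWZLM} shows that sampling a superlinear feedback can destroy the stability of a delay-free equation. That rare large excursions can dominate the moments of a superlinear system is also familiar from the divergence of Euler's method \cite{HJK}. We know of no earlier bound on the moment decay rate for the class of \cite{DM,LDM,LMW} that holds for all gains and all observation intervals.

We obtain three results. The first two concern the number
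\begin{equation}\label{Lambda}
\Lambda=\frac{q}{2\tau}\log\frac{\alpha_1}{h^*\alpha_2},
\end{equation}
whose ingredients are defined in Section 2, and both assume $\alpha_1>h^*\alpha_2$.

First, if the control width is at least $\tau$, every rate below $\Lambda$ is achieved by a linear controller of the type used in \cite{LMW}. The same rate holds for all $\bar q\in[2,q]$, including the endpoint (Theorem \ref{upper}).

Second, if $h^*\le(\alpha_1/\alpha_2)^{1-2/p}$, feedback of linear growth and finite memory cannot guarantee a rate above $\Lambda$ over the class, nor the stability of any moment of order above $q$ (Theorem \ref{lower}). Where both theorems apply, the best guaranteed rate is therefore exactly $\Lambda$. It depends neither on the control width nor on $\bar q\in[2,q]$.

Third, a finite ceiling is not confined to specially built equations. It holds for a family of autonomous cubic equations with constant delay under Lipschitz sampled feedback (Theorem \ref{cubic}). The family includes the coefficients of the example in \cite{LMW}.

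The idea behind \eqref{Lambda} is as follows. A tall excursion of the state is too short for a linear control to affect it. One delay later it reappears, with its mass $\int|x|^pdt$ multiplied by at most about $h^*\alpha_2/\alpha_1$. To survive $n$ delays it needs an initial mass $m\approx(\alpha_1/(h^*\alpha_2))^n$. The noise can produce such a mass with probability about $m^{-q/2}=e^{-\Lambda n\tau}$.

Section 2 describes the model. Section 3 proves a $q$-th moment estimate. Section 4 contains the two matching bounds, Section 5 treats the example, and Section 6 lists what is left open.

\section{Model description and Assumptions}

Let $(\Omega,\mathcal F,\{\mathcal F_t\},P)$ satisfy the usual conditions. It carries a Brownian motion $B$ and an independent right-continuous Markov chain $r$ with finite state space $S$ and $r(0)=r_0$. We write $|\cdot|$ for the Euclidean or trace norm, $\|X\|_s=(\E|X|^s)^{1/s}$, and $\|\xi\|$ for the supremum norm of a function. Consider the vector equation
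\begin{equation}\label{sys}
dx(t)=[f(x(t),y(t),r(t),t)+U(t)]dt+g(x(t),y(t),r(t),t)dB(t),
\end{equation}
where $y(t)=x(t-h(t))$ and $x=\xi$ on $[-\tau,0]$ for a deterministic continuous $\xi$. The control of \cite{LMW} is
\begin{equation}\label{control}
\begin{gathered}
U(t)=u(x(v(t)),r(v(t)),t)I(t),\\
v(t)=\lfloor t/\delta\rfloor\delta,\qquad I(t)=\sum_{n\ge0}1_{[nT,nT+\theta)}(t).
\end{gathered}
\end{equation}
Here $\delta>0$ is the observation interval, $T$ the period and $\theta\in[0,T]$ the control width. All coefficients are Borel measurable. Throughout,
\[
p>2,\qquad q>2p-2,\qquad p'=\frac{p}{p-1}\in(1,2).
\]

\begin{Assumption}\label{A1}
The delay $h$ takes values in $[0,\tau]$. There is $h^*\ge1$ such that, for every interval $J$, the set $\{t\ge0:t-h(t)\in J\}$ has Lebesgue measure at most $h^*$ times the length of $J$.
\end{Assumption}

The constant $h^*$ of \cite{DM,LMW} has this property, as one sees by cutting $J$ into short pieces. For a constant delay one can take $h^*=1$. Assumption \ref{A1} gives, for Borel $\psi\ge0$ and $0\le s\le t$,
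\begin{equation}\label{change}
\int_s^t\psi(l-h(l))dl\le h^*\int_{s-\tau}^t\psi(l)dl .
\end{equation}

\begin{Assumption}\label{A2}
The functions $f,g$ are locally Lipschitz in $(x,y)$, uniformly in $(i,t)$, and for some $K>0$,
\[
|f(x,y,i,t)|\vee|g(x,y,i,t)|\le K(|x|+|y|+|x|^{p-1}+|y|^{p-1}).
\]
\end{Assumption}

\begin{Assumption}\label{A3}
There are $K',\alpha_1,\alpha_2>0$ such that
\begin{equation}\label{khas}
x^Tf(x,y,i,t)+\frac{q-1}{2}|g(x,y,i,t)|^2\le K'(|x|^2+|y|^2)-\alpha_1|x|^p+\alpha_2|y|^p .
\end{equation}
\end{Assumption}

This is the class of coefficients in \cite{LMW}. That paper has growth exponents $q_1,\dots,q_4$ with $q>p+q_1-1\ge2\max_iq_i$, where $q_1$ is the exponent of $f$ in $x$. Since \eqref{khas} forces $q_1\ge p-1$, these conditions say that $q_1=p-1\ge q_i$ and $q>2p-2$.

\begin{Assumption}\label{A4}
We have $u(0,i,t)=0$ and $|u(x,i,t)-u(\bar x,i,t)|\le L|x-\bar x|$ for some $L>0$.
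\end{Assumption}

Theorem \ref{lower} covers more controls than \eqref{control}. Let $x$ be a continuous adapted global solution of \eqref{sys} with a progressively measurable input $U$. We call $U$ \emph{admissible} if there are finite constants $L,\Delta$ such that
\begin{equation}\label{adm}
|U(t)|\le L\Big(1+\sup_{(t-\Delta)\vee(-\tau)\le s\le t}|x(s)|\Big),\qquad t\ge0 .
\end{equation}
This includes \eqref{control} under Assumption \ref{A4}, for all $\delta,T,\theta$. It also includes continuous and delayed feedback of linear growth with exact knowledge of the mode.

\section{$q$-th moment finiteness and an energy estimate}

\begin{Theorem}\label{energy}
Let Assumptions \ref{A1}--\ref{A4} hold, and let $\nu,\varepsilon>0$ satisfy
\begin{equation}\label{nu}
\alpha_1-\varepsilon\ge h^*e^{\nu\tau}(\alpha_2+\varepsilon).
\end{equation}
Then \eqref{sys}--\eqref{control} has a unique global solution, $\E|x(t)|^q$ is locally bounded, and
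\begin{equation}\label{est}
\|x(t)\|_q^2\le Z_0e^{-\nu t}+\int_0^te^{-\nu(t-s)}\|\Phi(s)\|_{q/2}\,ds .
\end{equation}
Here $Z_0=1+\|\xi\|^2+2\alpha_1\tau\|\xi\|^p$ and
\[
\Phi=\big[(\nu+2K')|x|^2+2K'|y|^2+2x^TU-2\varepsilon|x|^p-2\varepsilon|y|^p\big]^+ .
\]
\end{Theorem}

\begin{Remark}
The $q$-th moment estimates in \cite{DM,LMW} apply It\^o's formula to $|x|^q$ and then split $|x|^{q-2}|y|^p$ by Young's inequality. We first form a Lyapunov--Krasovskii functional for $|x|^2$ and then raise it to the power $q/2$. The delayed term then cancels without loss. Related $L^q$ estimates for It\^o processes appear in \cite{HHM}.
\end{Remark}

\noindent\textbf{Proof of Theorem \ref{energy}.} The local Lipschitz condition gives a unique maximal solution. For $R>\|\xi\|$, let $\sigma_R$ be the first time that $|x|=R$. Define
\[
Z(t)=1+e^{\nu t}|x(t)|^2+2(\alpha_1-\varepsilon)\int_{-\tau}^te^{\nu s}|x(s)|^pds-2(\alpha_2+\varepsilon)\int_0^te^{\nu s}|y(s)|^pds .
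\]
Then $Z(0)\le Z_0$, and $Z(t)\ge1+e^{\nu t}|x(t)|^2$ by \eqref{change} and \eqref{nu}. The second order term in It\^o's formula for $Z^{q/2}$ therefore satisfies
\[
\frac q2(q-2)Z^{q/2-2}e^{2\nu t}|x^Tg|^2\le\frac q2(q-2)Z^{q/2-1}e^{\nu t}|g|^2 .
\]
So the drift of $Z^{q/2}$ is at most $\frac q2Z^{q/2-1}e^{\nu t}$ times
\[
\nu|x|^2+2x^T(f+U)+(q-1)|g|^2+2(\alpha_1-\varepsilon)|x|^p-2(\alpha_2+\varepsilon)|y|^p,
\]
and this expression is at most $\Phi$ by \eqref{khas}. Put $F(t)=\E Z(t\wedge\sigma_R)^{q/2}$. H\"older's inequality gives
\[
F(t)\le Z_0^{q/2}+\frac q2\int_0^tF(s)^{1-2/q}e^{\nu s}\|\Phi(s)1_{\{s<\sigma_R\}}\|_{q/2}\,ds .
\]
Differentiating the $(2/q)$-th power of the right-hand side, we obtain
\begin{equation}\label{stopped}
F(t)^{2/q}\le Z_0+\int_0^te^{\nu s}\|\Phi(s)1_{\{s<\sigma_R\}}\|_{q/2}\,ds .
\end{equation}

By Young's inequality, $\Phi(s)\le C(1+|x(v(s))|^{p'})$ for a constant $C$. Suppose the solution exists on $[0,j\delta]$ with bounded $q$-th moment. Since $p'<2$, \eqref{stopped} bounds $\E|x(t\wedge\sigma_R)|^q$ on $[0,(j+1)\delta]$ uniformly in $R$. This excludes explosion up to $(j+1)\delta$, and Fatou's lemma bounds the $q$-th moment there. Induction on $j$ gives the first two assertions. Letting $R\to\infty$ in \eqref{stopped} gives \eqref{est}. \hfill$\Box$

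\section{Main results}

We first show that every rate below $\Lambda$ can be reached.

\begin{Theorem}\label{upper}
Let Assumptions \ref{A1}--\ref{A3} hold with $\alpha_1>h^*\alpha_2$. Let $\tau\le\theta\le T$ and $0<\lambda<\Lambda$. For every sufficiently large $k$ there is $\delta_k>0$ with the following property. If $u(x,i,t)=-kx$ and $\delta\le\delta_k$, then for every $\xi$ the solution of \eqref{sys}--\eqref{control} satisfies
\[
\sup_{t\ge0}e^{\lambda t}\E|x(t)|^{\bar q}<\infty\qquad\text{for all }\bar q\in[2,q].
\]
\end{Theorem}

\noindent\textbf{Proof.} Fix $\nu\in(2\lambda/q,2\Lambda/q)$ and then $\varepsilon$ satisfying \eqref{nu}. Let $\delta\le1$ and $k\ge1\vee2\lambda$. Write $\mu_s(t)=\E|x(t)|^s$. For a fixed horizon $\bar t$ put
\[
M_s=\sup_{-\tau\le t\le\bar t}e^{\lambda t}\mu_s(t),\qquad M=M_2+M_q<\infty .
\]
Then $\mu_s(t)\le Me^{-\lambda t}$ for $s\in[2,q]$ and $t\le\bar t$. All times below are at most $\bar t$. Constants $C$ do not depend on $k,\delta,\xi,\bar t$, while $C_k$ may depend on $k$ and $C_\xi$ on $\xi$.

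\emph{Step 1: the $q$-th moment.} Let $\tilde x(t)=x(t)-x(v(t))$. Since $2p-2<q$, Assumption \ref{A2} and the It\^o isometry give
\begin{equation}\label{samp}
\E|\tilde x(t)|^2\le C_k\delta Me^{-\lambda t}.
\end{equation}
Also $\E|\tilde x(t)|^q\le CMe^{-\lambda t}$. The exponent $\hat q=p'q/2$ lies in $(2,q)$. By H\"older's inequality,
\[
\E|\tilde x(t)|^{\hat q}\le C_k\delta^{\kappa_1}Me^{-\lambda t},\qquad \kappa_1=\frac{q-\hat q}{q-2}>0 .
\]
Now $2x^TU\le2k|x||\tilde x|\le\varepsilon|x|^p+C_k|\tilde x|^{p'}$. As $p>2$, it follows that
\[
\Phi\le C(|x|^2\wedge1)+C(|y|^2\wedge1)+C_k|\tilde x|^{p'} .
\]
Hence $\E\Phi(t)^{q/2}\le(CM_2+C_k\delta^{\kappa_1}M)e^{-\lambda t}$. Since $\nu>2\lambda/q$, \eqref{est} yields
\begin{equation}\label{Mq}
M_q\le C_\xi+CM_2+C_k\delta^{\kappa_1}M .
\end{equation}

\emph{Step 2: control intervals.} The function $\E(|f+U|^2+|g|^2)$ is locally bounded. Thus $\E\sup_{t\le\bar t}|x(t)|^2<\infty$, and $\int x^Tg\,dB$ is a martingale. By It\^o's formula and \eqref{khas}, for almost every $t$,
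\begin{equation}\label{second}
\begin{aligned}
\mu_2'(t)\le{}&2K'[\mu_2(t)+\mu_2(t-h(t))]-2\alpha_1\mu_p(t)+2\alpha_2\mu_p(t-h(t))\\
&+kI(t)\big[\E|\tilde x(t)|^2-\mu_2(t)\big].
\end{aligned}
\end{equation}
Take $\delta$ so small that $kC_k\delta\le1$ for the constant in \eqref{samp}. On $[nT,nT+\theta]$ we then have $\mu_2'\le-k\mu_2+CMe^{-\lambda t}$, so that
\begin{equation}\label{window}
e^{\lambda t}\mu_2(t)\le e^{\lambda nT}\mu_2(nT)e^{-k(t-nT)/2}+CM/k .
\end{equation}
Put $s_n=nT+\theta$. Because $\theta\ge\tau$, this bound applies on $[s_n-\tau,s_n]$ and gives
\[
\mu_2(s_n)+\int_{s_n-\tau}^{s_n}\mu_2(t)dt\le Ck^{-1}Me^{-\lambda s_n}.
\]
Using $\mu_p\le R^{p-2}\mu_2+R^{p-q}\mu_q$ with $R=k^{1/(q-2)}$, we also get
\[
\int_{s_n-\tau}^{s_n}\mu_p(t)dt\le Ck^{-\kappa_2}Me^{-\lambda s_n},\qquad\kappa_2=\frac{q-p}{q-2}\in(0,1).
\]

\emph{Step 3: rest intervals.} Let $t\in[s_n,(n+1)T]$. Integrate \eqref{second} from $s_n$, and use \eqref{change}, the inequality $\alpha_1>h^*\alpha_2$ and Step 2. This gives
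\[
\mu_2(t)\le Ck^{-\kappa_2}Me^{-\lambda s_n}+2K'(1+h^*)\int_{s_n}^t\mu_2(s)ds .
\]
By Gronwall's inequality, $e^{\lambda t}\mu_2(t)\le Ck^{-\kappa_2}M$. This holds in particular at $t=(n+1)T$, so \eqref{window} extends the bound to every control interval except the first. Treating the first one by \eqref{window} directly, we find
\[
M_2\le\|\xi\|^2+Ck^{-\kappa_2}M .
\]
Together with \eqref{Mq}, this gives $M\le C_\xi+(Ck^{-\kappa_2}+C_k\delta^{\kappa_1})M$. Choose first $k$ and then $\delta$ so that the bracket is at most $1/2$. Then $M\le2C_\xi$ for every $\bar t$. \hfill$\Box$

\medskip
The next theorem is the matching lower bound.

\begin{Theorem}\label{lower}
Let $\tau>0$, $\alpha_1>\alpha_2>0$ and
\begin{equation}\label{regime}
1\le h^*\le(\alpha_1/\alpha_2)^{1-2/p}.
\end{equation}
For every $\varepsilon_0>0$ there are a number $\xi_0>0$ and a scalar equation with the following properties. Its coefficients depend on time but not on the mode, and it satisfies Assumptions \ref{A1}--\ref{A3} with the given $p,q,\alpha_1,\alpha_2,\tau,h^*$. If $h^*=1$, then $h\equiv\tau$. For every $\xi$ with $0<|\xi(0)|\le\xi_0$ and every admissible input,
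\begin{equation}\label{low1}
\limsup_{t\to\infty}\frac1t\log P(|x(t)|\ge1)\ge-\Lambda-\varepsilon_0,
\end{equation}
and
\begin{equation}\label{low2}
\limsup_{t\to\infty}\frac1t\log\E|x(t)|^{\bar q}=+\infty\qquad\text{for all }\bar q\ge q+\varepsilon_0 .
\end{equation}
In particular, no moment of positive order decays at a rate above $\Lambda+\varepsilon_0$.
\end{Theorem}

We construct the equation and then prove three lemmas about it. Put
\[
\gamma=\frac{p-2}{2},\qquad\rho_*=\frac{h^*\alpha_2}{\alpha_1},\qquad\nu_*=\frac1\tau\log\frac1{\rho_*}.
\]
Condition \eqref{regime} gives $\rho_*<1$ and $h^*\le\rho_*^{-\gamma}$. For $\varepsilon\in(0,\varepsilon_0/2)$, $d\in(0,\tau/4]$, $\rho\in(0,\rho_*)$ and $\nu\in(0,\nu_*)$, let
\[
\ell=\tau-d(1-1/h^*),\qquad Q=e^{-\nu\ell}/\rho>1 .
\]
Fix these four parameters so that
\begin{equation}\label{choice}
\frac{q+2\varepsilon}{2\ell}\Big(\log\frac1\rho+\frac{\log Q}{p-2}\Big)\le\Lambda+\varepsilon_0 .
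\end{equation}
This is possible because the left side tends to $\Lambda$ as $\varepsilon,d\to0$, $\rho\to\rho_*$ and $\nu\to\nu_*$.

\emph{The delay.} Let $t_j=(j+1)\ell$ for $j\ge0$. Define $h$ by
\begin{equation}\label{delay}
t-h(t)=t_{j-1}+\frac{t-t_j}{h^*}\qquad\text{if }|t-t_j|\le d,\ j\ge1,
\end{equation}
and $h(t)=\ell$ otherwise. Then $\tau/2\le h\le\tau$. The map $t-h(t)$ is strictly increasing and piecewise affine, with slopes $1$ and $1/h^*$. So Assumption \ref{A1} holds.

\emph{The coefficients.} Let $a=q+\varepsilon$ and choose $b\ge3$ with $\varepsilon(b^a-1)\ge2a$. Set
\[
\beta=(\alpha_1+1)(b+1)^{a+p-2},\quad\sigma^2=\frac{4\beta}{\varepsilon},\quad\varphi(t)=[(p-2)\beta(t_0-t)]^{-1/(p-2)},
\]
so that $\varphi'=\beta\varphi^{p-1}$ on $[0,t_0)$. Let $\chi(z)=1\wedge(b+1-z)^+$. For $t<t_0$ define
\begin{equation}\label{phase1}
g=\sigma\chi\Big(\frac{|x|}{\varphi(t)}\Big)|x|^{p/2},\qquad
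f=-\Big[\alpha_1+\frac{q-1}{2}\sigma^2\chi\Big(\frac{|x|}{\varphi(t)}\Big)^2\Big]|x|^{p-2}x .
\end{equation}
For $t\ge t_0$ define, with $0/0=0$,
\begin{equation}\label{phase2}
g=0,\qquad f=-\alpha_1|x|^{p-2}x+\frac{\alpha_2|y|^p}{|x|+\eta|y|}.
\end{equation}
The constant $\eta>0$ is fixed in the proof of Theorem \ref{lower}.

The last fraction is positively homogeneous of degree $p-1>1$ and Lipschitz on the unit circle, so it is locally Lipschitz. Also $\varphi\ge\varphi(0)>0$. Thus Assumption \ref{A2} holds. Inequality \eqref{khas} holds even with $K'=0$.

Put $\xi_0=\varphi(0)$. In Lemmas \ref{birth} and \ref{envelope}, $U$ is admissible and $0<|\xi(0)|\le\xi_0$. Positive constants $c,C$ may depend on the equation and on $L,\Delta,\xi$, but not on $Y$. The first lemma produces a tall excursion just before $t_0$.

\begin{Lemma}\label{birth}
Let $c_1=1/((p-2)\beta)$ and $c_2=2^{-1/(p-2)}$. For all large $Y$ there is an event $\Omega_Y$ with $P(\Omega_Y)\ge cY^{-q-2\varepsilon}$ on which
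\begin{equation}\label{birth1}
|x(t)|\ge c_2Y\qquad\text{whenever }c_1Y^{-2\gamma}\le t_0-t\le2c_1Y^{-2\gamma},
\end{equation}
and
\begin{equation}\label{birth2}
\sup_{-\tau\le t\le t_0}|x(t)|^2+\int_{-\tau}^{t_0}|x(t)|^pdt\le CY^2 .
\end{equation}
\end{Lemma}

\noindent\textbf{Proof.} By the symmetry of \eqref{phase1} we may assume $\xi(0)>0$. Fix $t'\in(0,t_0)$ such that $\varphi(t')\ge\|\xi\|$ and
\begin{equation}\label{neglect}
L(1+(b+2)\varphi)\le\varphi^{p-1}\qquad\text{on }[t',t_0).
\end{equation}

We first show that the event
\[
E_0=\Big\{\sup_{s\le t'}|x(s)|\le3\varphi(t'),\ x(t')\ge2\varphi(t')\Big\}
\]
has positive probability. This is a standard support argument (cf.\ \cite{Bass}). Take a $C^1$ function $\psi$ on $[0,t']$ with $0<\psi\le\frac52\varphi$, $\psi(0)=\xi(0)$ and $\psi(t')=\frac52\varphi(t')$. Put $\varrho=\frac12\min\psi$ and $H=\varrho^2-(x-\psi)^2$. Until $H$ vanishes we have $\varrho\le x\le3\varphi$. During that time $f+U$ and $g$ are bounded, and $g$ is bounded away from $0$. The drift of $H^2$ is
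\[
-4(x-\psi)H(f+U-\psi')+g^2(4\varrho^2-6H)\ge c-CH\ge-C'H^2 .
\]
So $e^{C't}H^2$, stopped when $H=0$, is a submartingale. Hence $H>0$ on $[0,t']$ with positive probability, and this event is contained in $E_0$.

Now work on $E_0$, and let $z=|x|/\varphi$ on $[t',t_0)$. As long as $z$ has not exceeded $b+2$, \eqref{adm} and \eqref{neglect} give $|U|\le\varphi^{p-1}$. Where in addition $z>b+1$, the noise vanishes and $z'\le(1-\beta z)\varphi^{p-2}<0$. Since $z(t')\le3$, it follows that $z\le b+1$ and $|U|\le\varphi^{p-1}$ on all of $[t',t_0)$.

Let $\zeta$ be the first time after $t'$ at which $z=1$, and put $V=\varphi^\varepsilon(|x|^a-\varphi^a)$. Before $\zeta$, the drift of $V$ divided by $\varphi^{\varepsilon+a+p-2}$ is at least
\begin{align*}
&\varepsilon\beta(z^a-1)-a\beta+az^{a+p-2}\Big(\frac{\varepsilon\sigma^2}{2}\chi(z)^2-\alpha_1\Big)-az^{a-1}\\
&\qquad\ge\beta\big[\varepsilon(z^a-1)+2a\chi(z)^2-2a\big].
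\end{align*}
This is nonnegative for $z\le b$ because $\chi=1$ there, and for $z\ge b$ by the choice of $b$. Thus $V(t\wedge\zeta)$ is a submartingale on $E_0$. We have $V(t')\ge c$, $V(\zeta)=0$ and $V\le(b+1)^a\varphi^{q+2\varepsilon}$. Let $t_Y=t_0-c_1Y^{-2\gamma}$, so that $\varphi(t_Y)=Y$. Then
\[
P(E_0\cap\{\zeta>t_Y\})\ge cY^{-q-2\varepsilon}.
\]

On this event, stop $x$ at $t_0$ or when $|x|$ reaches $2(b+1)Y$, whichever comes first. Since $2xf+g^2\le0$, the conditional second moment of the stopped value given $\mathcal F_{t_Y}$ is at most
\[
(b+1)^2Y^2+CY^2(t_0-t_Y)\le2(b+1)^2Y^2
\]
for large $Y$. So the level is reached with conditional probability at most $1/2$. Let $\Omega_Y$ be the part of $E_0\cap\{\zeta>t_Y\}$ on which it is not reached.

On $\Omega_Y$ we have $\varphi\le|x|\le(b+1)\varphi$ on $[t',t_Y]$, which gives \eqref{birth1}. Finally, $\int_{t'}^{t_Y}\varphi^pdt\le Y^2/(2\beta)$ and $Y^p(t_0-t_Y)=c_1Y^2$, which give \eqref{birth2}. \hfill$\Box$

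\medskip
The second lemma bounds the later state, and hence the control.

\begin{Lemma}\label{envelope}
On $\Omega_Y$ we have $|U(t)|^2\le C(1+Y^2e^{-\nu t})$ for all $t\ge t_0$.
\end{Lemma}

\noindent\textbf{Proof.} Fix $\nu_1\in(\nu,\nu_*)$, so that $\alpha_1>h^*e^{\nu_1\tau}\alpha_2$. For $t\ge t_0$ we have, pathwise,
\[
(x^2)'\le-2\alpha_1|x|^p+2\alpha_2|y|^p+2|x||U|.
\]
By Young's inequality,
\[
\nu_1x^2+2|x||U|\le2(\alpha_1-h^*e^{\nu_1\tau}\alpha_2)|x|^p+C(1+|U|^{p'}).
\]
Integrating with the weight $e^{\nu_1t}$ and using \eqref{change} and \eqref{birth2}, we get
\[
x(t)^2\le CY^2e^{-\nu_1t}+C\int_{t_0}^te^{-\nu_1(t-s)}(1+|U(s)|^{p'})ds .
\]
Let $N$ be the supremum of $x(t)^2/(1+Y^2e^{-\nu t})$ over a bounded interval $[-\tau,\bar t\,]$. Since $p'<2$, \eqref{adm} shows that for every $\iota>0$,
\[
|U(s)|^{p'}\le C_\iota+\iota N(1+Y^2e^{-\nu s}),\qquad s\le\bar t .
\]
Since $\nu<\nu_1$, the last two displays and \eqref{birth2} give $N\le C'_\iota+C\iota N$, with constants independent of $\bar t$ and $Y$. A small $\iota$ gives $N\le C$, and \eqref{adm} finishes the proof. \hfill$\Box$

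\medskip
The third lemma carries an excursion through one delay. Given $D,A>0$, we say that a path $x$ has a \emph{spike of size $m$ at $t_j$} if
\begin{equation}\label{spike}
\int_{|t-t_j|\le Dm^{-\gamma}}\big(|x(t)|\wedge A\sqrt m\big)^pdt\ge m .
\end{equation}

\begin{Lemma}\label{transport}
There is $D>0$, depending only on $p,\alpha_1,\alpha_2,h^*,\rho$, such that for every $A\ge\sqrt{2\alpha_2h^*/\rho}$ there is $\eta>0$ with the following property. Let $j\ge1$, and let $x$ solve \eqref{sys} with \eqref{delay} and \eqref{phase2}. Suppose that $x$ has a spike of size $m$ at $t_{j-1}$, that $D(\rho m)^{-\gamma}\le d$, and that $|U|\le\eta m^{(p-1)/2}$ on $[t_j-d,t_j+d]$. Then $x$ has a spike of size $\rho m$ at $t_j$.
\end{Lemma}

\noindent\textbf{Proof.} Put $D_1=h^*D$ and $D_2=\rho^{-\gamma}D$. Then $D_1<D_2$, because $h^*\le\rho_*^{-\gamma}$ by \eqref{regime}. Let
\[
\kappa=\big[\tfrac12(p-2)\alpha_1(D_2-D_1)\big]^{-1/(p-2)} .
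\]
Fix $D$ so large that $\kappa^2<\alpha_2h^*-\alpha_1\rho$, and let $\eta\le1\wedge\frac12\alpha_1\kappa^{p-1}$.

For $|s|\le D_2$ put
\[
X(s)=m^{-1/2}x(t_j+m^{-\gamma}s),\qquad\bar X(s)=m^{-1/2}x(t_{j-1}+m^{-\gamma}s/h^*).
\]
By \eqref{delay} and \eqref{phase2},
\[
X'\ge-\alpha_1|X|^{p-2}X+\frac{\alpha_2|\bar X|^p}{|X|+\eta|\bar X|}-\eta .
\]
The spike at $t_{j-1}$ gives $\int_{-D_1}^{D_1}(|\bar X|\wedge A)^pds\ge h^*$. Choose a function $G$ with $0\le G\le(|\bar X|\wedge A)^p1_{[-D_1,D_1]}$ and $\int G\,ds=h^*$. The fraction above increases with $|\bar X|$, so it is at least $\alpha_2G/(|X|+\eta A)$.

While $X\le-\kappa$, we have $|X|'\le-\frac12\alpha_1|X|^{p-1}$, so $|X|^{2-p}$ grows at rate at least $\frac12(p-2)\alpha_1$. Applying this on $[-D_2,-D_1]$ gives $X(-D_1)\ge-\kappa$. By comparison, $X\ge W$ on $[-D_1,D_2]$, where
\[
W'=-\alpha_1|W|^{p-2}W+\frac{\alpha_2G}{|W|+\eta A}-\eta,\qquad W(-D_1)=-\kappa .
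\]
We have $W\ge-\kappa$, since the right-hand side is positive at $W=-\kappa$. On $(D_1,D_2]$ we have $G=0$, so the decay argument just used gives $W(D_2)\le\kappa$.

Let $\Psi(w)=\frac12w|w|+\eta Aw$. Then
\begin{equation}\label{Psi}
\Psi(W)'=\alpha_2G-(|W|+\eta A)(\alpha_1|W|^{p-2}W+\eta).
\end{equation}
Where $W\ge0$, this is at most $\alpha_2G$. Hence $W\le\sqrt{2\alpha_2h^*}\le A\sqrt\rho$. Integrating \eqref{Psi} over $[-D_1,D_2]$ now yields
\[
\alpha_2h^*\le\kappa^2+\alpha_1\int_{-D_1}^{D_2}(W^+)^pds+C_0\eta,
\]
where $C_0$ depends only on $A,D,p,\alpha_1,\alpha_2,h^*,\rho$. Decrease $\eta$ so that $\kappa^2+C_0\eta\le\alpha_2h^*-\alpha_1\rho$. Since $W^+\le|X|\wedge A\sqrt\rho$, we obtain
\[
\int_{-D_2}^{D_2}(|X|\wedge A\sqrt\rho)^pds\ge\rho .
\]
In the original variables this is \eqref{spike} with $\rho m$ in place of $m$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{lower}.} Take $D$ from Lemma \ref{transport}. Choose $c_0>0$ with $c_0\le c_1c_2^p$ and $2c_1\le Dc_0^{-\gamma}$. Put
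\[
A=\sqrt{2\alpha_2h^*/\rho}\ \vee\ \frac{c_2}{\sqrt{c_0}},
\]
and take $\eta$ from Lemma \ref{transport}. This completes the definition of the equation. None of these choices involves $U$ or $\xi$. By \eqref{birth1}, on $\Omega_Y$ the path has a spike of size $m_0=c_0Y^2$ at $t_0$.

Put $m_j=\rho^jm_0$. Given $n\ge1$ and $R\ge1$, choose $Y$ so that $m_n=RQ^{n/(p-2)}$. For $1\le j\le n$ and $|t-t_j|\le d$, Lemma \ref{envelope} gives, on $\Omega_Y$,
\[
|U(t)|^2\le C(1+m_jQ^j)\le2Cm_jQ^n,
\]
whereas
\[
m_{j-1}^{p-1}\ge m_jm_n^{p-2}=R^{p-2}m_jQ^n .
\]
Also $m_j\ge R$ for $0\le j\le n$. So there is $R_0$, independent of $n$, such that for $R\ge R_0$ Lemma \ref{birth} applies, and Lemma \ref{transport} applies successively for $j=1,\dots,n$. On $\Omega_Y$ the path therefore has a spike of size $m_n$ at $t_n$.

By \eqref{spike}, on $\Omega_Y$ the inequality $|x|^p\ge m_n^{p/2}/(4D)$ holds on a fraction at least $1/(4DA^p)$ of the deterministic interval $|t-t_n|\le Dm_n^{-\gamma}$. By Fubini's theorem and Lemma \ref{birth}, there is a deterministic $s\in[t_n-d,t_n+d]$ with
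\begin{equation}\label{final}
P\big(|x(s)|\ge(4D)^{-1/p}\sqrt R\,\big)\ge c\big(R\rho^{-n}Q^{n/(p-2)}\big)^{-(q+2\varepsilon)/2},
\end{equation}
where $c$ does not depend on $n$ or $R$.

Fix $R\ge R_0\vee(4D)^{2/p}$ and let $n\to\infty$. Then \eqref{final} and \eqref{choice} give \eqref{low1}. Next fix $n$ and let $R\to\infty$. For $\bar q>q+2\varepsilon$, \eqref{final} shows that $\E|x(t)|^{\bar q}$ is unbounded on $[t_n-d,t_n+d]$. This holds for every $n\ge1$, and \eqref{low2} follows. \hfill$\Box$

\medskip
To combine the two theorems, fix $p,q,\alpha_1,\alpha_2,\tau,h^*,T,\theta$. Define the best guaranteed rate by
\[
\lambda_*(\bar q)=\inf_{\text{equations}}\ \sup_{u,\delta}\ \inf_\xi\Big(-\limsup_{t\to\infty}\frac1t\log\E|x(t)|^{\bar q}\Big).
\]
The first infimum is over all equations satisfying Assumptions \ref{A1}--\ref{A3} with the fixed constants, with any dimension, Markov chain, $K$ and $K'$. The supremum is over the controls \eqref{control} satisfying Assumption \ref{A4}. Theorems \ref{upper} and \ref{lower} give the following at once.

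\begin{Corollary}\label{cor}
If $\alpha_1>\alpha_2$, \eqref{regime} holds and $\tau\le\theta\le T$, then
\[
\lambda_*(\bar q)=\frac{q}{2\tau}\log\frac{\alpha_1}{h^*\alpha_2}\quad\text{for }2\le\bar q\le q,\qquad\lambda_*(\bar q)=-\infty\quad\text{for }\bar q>q .
\]
\end{Corollary}

\begin{Remark}
The ceiling needs both a superlinear delayed term and a control of limited growth. If \eqref{khas} holds with a fixed $\alpha_1$ and arbitrarily small $\alpha_2$, Theorem \ref{upper} gives every rate. An additional feedback $-k'|x(t)|^{p-2}x(t)$, applied continuously, replaces $\alpha_1$ by $\alpha_1+k'$. For large $k'$ it also gives every rate.
\end{Remark}

\begin{Remark}
The dissipativity hypothesis in \cite{LMW} is $\alpha_1>\alpha_2\frac{q-2+ph^*}{p+q-2}$. Our hypothesis $\alpha_1>h^*\alpha_2$ is the same for $h^*=1$ and stronger for $h^*>1$. Theorem \ref{upper} does not use the M-matrix and Lyapunov conditions of \cite[Section 4]{LMW}.
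\end{Remark}

\section{An example}

The example in \cite[Section 5]{LMW} has two modes, $T=1$, and
\begin{equation}\label{ex}
\begin{aligned}
f(x,y,1)&=0.5x-12x^3+0.2y+0.5y^3,&\quad g(x,y,1)&=0.4y+0.5y^2,\\
f(x,y,2)&=0.8x-15x^3+0.4y+0.8y^3,& g(x,y,2)&=0.5y+0.6y^2 .
\end{aligned}
\end{equation}
With the variable delay used there, the constants are
\[
p=4,\quad q=7,\quad\alpha_1=11.875,\quad\alpha_2=2.58,\quad\tau=0.2,\quad h^*=800/399 .
\]
Condition \eqref{regime} holds, since $h^*<2.01$ and $\sqrt{\alpha_1/\alpha_2}>2.14$. We find $\Lambda\approx14.54$.

With gains $8$ and $9$, \cite{LMW} obtains stability of the moments of order $\bar q\in[2,7)$ for $\theta>0.8089$, and the mean square rate $1.9353$ at $\theta=0.95$. With a sufficiently large gain and small $\delta$, Theorem \ref{upper} gives the rate $14.5$ for every $\theta\in[0.2,1]$ and every $\bar q\in[2,7]$. By Corollary \ref{cor}, no criterion for the controls \eqref{control} that uses only these six constants can give the rate $14.6$, or stability for any $\bar q>7$.

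Corollary \ref{cor} concerns the worst equation in a class. We now show that the coefficients \eqref{ex} themselves have a finite ceiling when the delay is constant.

\begin{Theorem}\label{cubic}
Consider the scalar equation \eqref{sys} with $h\equiv\tau$ and
\[
f=a_ix-b_ix^3+F(y,i),\qquad g=G(y,i).
\]
Suppose that $0<b_i\le b$, that $F$ and $G$ are continuous, and that $|G(y,i)|\ge cy^2$ for $|y|\ge y_0$, where $c>0$. There is $\Lambda_0<\infty$, depending only on $b,c,\tau$, such that
\[
\limsup_{t\to\infty}\frac1t\log\E|x(t)|^2\ge-\Lambda_0
\]
for every control \eqref{control} satisfying Assumption \ref{A4}, whatever $L,\delta,T,\theta$, and every $\xi$ with $G(\xi(-\tau),r_0)\ne0$.
\end{Theorem}

For \eqref{ex} one can take $b=15$, $c=0.3$, $y_0=2$ and $\xi\equiv0.5$. The value of $\Lambda_0$ obtained below is very large, and we claim no sharpness for it.

\medskip
\noindent\textbf{Proof.} A unique global solution exists by the method of steps, since on each step the noise is additive and the cubic term is dissipative. Put $K_0=e^{6b+1}$. Choose $w=\tau/N$, with an integer $N\ge2$ so large that
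\[
2w\max_i|a_i|\le1,\qquad8wLK_0^3\le1,\qquad w^2y_0^4\le3/4 .
\]
For $j\ge0$ let $E_j=\{\int_{jw}^{(j+1)w}x^2dt\ge1\}$.

Fix $j$ and put $s=jw$. Condition on the whole path of $r$ and on $B$ up to time $s$. On $[s,s+2w]$ the functions $F(y(t),r(t))$ and $G_t=G(y(t),r(t))$ are then deterministic. Suppose that $\Sigma^2=\int_s^{s+w}G_t^2dt$ is positive. Then
\[
\int_s^tG_l\,dB(l)=\Gamma(t)+Z\,\Sigma\,\psi(t),\qquad\psi(t)=\Sigma^{-2}\int_s^{t\wedge(s+w)}G_l^2dl,
\]
where $Z=\Sigma^{-1}\int_s^{s+w}G_l\,dB(l)$ is standard normal and independent of the Gaussian process $\Gamma$. Fix $\Gamma$ as well, and let $x^z$ be the solution on $[s,s+2w]$ when $Z=z$. Call $z$ \emph{quiet} if neither $E_j$ nor $E_{j+1}$ occurs for $x^z$.

Let $z>z'$ be quiet. Put $X=x^z-x^{z'}$ and $\Theta=(z-z')\Sigma$. Then $X(s)=0$ and
\[
dX=-HX\,dt+\tilde U\,dt+\Theta\,d\psi ,
\]
where $|\tilde U|\le L\sup|X|$ and
\[
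H=-a_{r}+b_{r}\big[(x^z)^2+x^zx^{z'}+(x^{z'})^2\big],\qquad\int_s^{s+2w}|H|dt\le6b+1 .
\]
Variation of constants gives $\sup|X|\le K_0(\Theta+2wL\sup|X|)$, so $\sup|X|\le2K_0\Theta$. Since $\psi$ increases from $0$ to $1$ on $[s,s+w]$, it also gives
\[
X\ge\frac{\Theta}{K_0}-4wLK_0^2\Theta\ge\frac{\Theta}{2K_0}\qquad\text{on }[s+w,s+2w].
\]
The $L^2$ norm of $X$ on this interval is less than $2$, because both values are quiet. The set of quiet values therefore has diameter at most $4K_0/(\Sigma\sqrt w)$.

For $j=0$, the hypothesis on $\xi$ gives $\Sigma>0$. Hence $P(E_0\cup E_1)>0$. For $j\ge N$, on $E_{j-N}$ the Cauchy--Schwarz inequality gives $\int_s^{s+w}y^4dt\ge1/w$. Since $G^2\ge c^2(y^4-y_0^4)$, we get $\Sigma^2\ge c^2/(4w)$. The diameter is then at most $8K_0/c$. With $\pi_0=P(|Z|>4K_0/c)>0$, it follows that
\[
P(E_j)\vee P(E_{j+1})\ge\tfrac12\pi_0P(E_{j-N}).
\]
Starting from $j_0\in\{0,1\}$ with $P(E_{j_0})>0$, we obtain indices $j_n\ge nN$ with $P(E_{j_n})\ge(\pi_0/2)^nP(E_{j_0})$. Finally, $\int_{jw}^{(j+1)w}\E x^2dt\ge P(E_j)$. The assertion follows with $\Lambda_0=\tau^{-1}\log(2/\pi_0)$. \hfill$\Box$

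\section{Concluding Remark}

We have determined the best moment decay rate that Lipschitz sampled intermittent feedback can guarantee under Assumptions \ref{A1}--\ref{A3}, provided that $\alpha_1>\alpha_2$, $h^*\le(\alpha_1/\alpha_2)^{1-2/p}$ and $\theta\ge\tau$. It equals $\Lambda$ for all moments of order $2$ to $q$, and no higher moment can be guaranteed to be stable. In this range, a wider control interval does not raise the best guaranteed rate. Neither does continuous observation of state and mode, as long as the feedback grows linearly.

For $h^*>(\alpha_1/\alpha_2)^{1-2/p}$ we do not know the exact value. The class grows with $h^*$, so Theorem \ref{lower} at the endpoint of \eqref{regime} still gives $\lambda_*(\bar q)\le\frac{q}{p\tau}\log\frac{\alpha_1}{\alpha_2}$. For $\theta<\tau$ the ceiling remains valid, but we do not claim that it is attained. The exact ceiling of an individual equation such as \eqref{ex} is also left open.

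\end{document}
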